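# The Functional ACDE Twin Model Is Identifiable on a Generic Class of Covariance Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Twin studies seek to divide the variation of a trait into additive genetic (A), shared environmental (C), dominant genetic (D) and unique environmental (E) parts. Twin covariances cannot determine all four, so C or D is customarily set to zero. We show that for Gaussian functional traits a far weaker restriction suffices. Call a model *separated* if the reproducing kernel Hilbert space of C meets that of A+D only in zero, or if the same holds with C and D exchanged. The class of separated models is identifiable. For a scalar trait it consists of the ACE and ADE models. In infinite dimension it is a dense $G_\delta$ set, whereas in finite dimension every identifiable Borel submodel is null and meagre. Separation holds almost surely, for arbitrary A and D, when the shared environment acts through independent Gaussian loading curves whose covariance has infinite rank and dominates a multiple of A+D. A convex program estimates all components consistently on the separated class, and it adaptively attains the minimax rate over a two-parameter scale of subclasses. If there are finitely many loading curves and their covariance also dominates a multiple of an injective E, a closed-form estimator converges at the root-$n$ rate on fully observed curves.

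**Keywords** ACDE model; Covariance operator; Heritability; Identifiability; Minimax rate; Twin functional data.

## 1 Introduction

The classical twin design compares monozygotic (MZ) with dizygotic (DZ) pairs. It yields two between-twin covariances, while three sources of familial resemblance are of interest: additive genetic effects, dominance and the shared environment. Analysts therefore fit either the ACE model, which omits dominance, or the ADE model, which omits the shared environment. When both are present, the additive variance is overstated however large the sample (Keller and Coventry, 2005). Known remedies use other relatives, or the higher moments of a non-Gaussian trait (Ozaki et al., 2011).

Methods for functional traits have inherited this limitation. Luo et al. (2019) introduced functional structural equation models for twin curves, such as diffusion profiles along white matter tracts. They wrote down the four-component model, noted that it is not identifiable, and developed its ACE submodel. Risk and Zhu (2021) added positive semidefinite constraints, again without dominance. Raghav et al. (2026) select between ACE and ADE for connectome data. The theory of high-dimensional variance components (Fan et al., 2018; Xie and Johnstone, 2026) concerns designs that already identify each component.

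This paper asks whether a functional trait itself can supply the missing information. There are three difficulties. First, the law of the data is constant along an infinite-dimensional family of parameters, so some restriction is unavoidable, and a useful one must exclude very little. Second, genetic effects may involve very many loci, so we wish to avoid rank conditions on the genetic covariances. Third, the restriction we find concerns the ranges of compact operators, which are unstable under sampling error.

Our contributions, all for the Gaussian model, are the following.

- We characterize the parameters that have the least shared environment among all parameters with the same law. They are exactly the separated ones. They form an identifiable class, which is generic precisely when the trait space is infinite-dimensional (Theorem 1).
- For a shared environment with Gaussian loading curves and arbitrary genetic covariances, we give a trace condition for almost sure separation, with a converse (Theorem 2).
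- We prove a dimension-free error bound for a convex estimator at every parameter value. It gives consistency for separated models, also from noisy data on refining grids when the kernels are continuous, and its rate is minimax (Theorems 3 and 4).
- When the shared environment has finitely many sufficiently rough loading curves, we estimate all four components at the root-$n$ rate. The total genetic covariance is then estimable even if the DZ genetic correlations are unknown but bounded away from one (Theorem 5).

Several ingredients come from elsewhere. Mutual singularity of positive operators is the notion studied by Ando (1976), and our prediction errors are traces of parallel sums (Fillmore and Williams, 1971). Theorem 2 is a quantitative relative of the zero–one law for Gaussian paths in a reproducing kernel Hilbert space (Driscoll, 1973; Lukić and Beder, 2001). Similar singularity underlies perfect functional classification (Delaigle and Hall, 2012). Descary and Panaretos (2019) identify two summands of a functional covariance through analyticity and bandedness. Our estimators borrow from minimum trace factor analysis (Shapiro, 1982) and from pervasive factor models (Chamberlain and Rothschild, 1983). In finite dimension, separation is a rank restriction of the kind available in multivariate twin factor models (Martin and Eaves, 1977; McArdle and Goldsmith, 1990), and we claim no novelty for the use of such restrictions. To our knowledge, the characterization, the generic identification of the ACDE model without rank conditions, and the rates are new.

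Section 2 describes the model and the procedures. Section 3 states the theorems, Section 4 gives examples and Section 5 concludes. Assumptions and proofs are in the appendices.

## 2 Methods

### 2.1 Functional ACDE Model

Let $\mathcal H=L^2(V,\mu)$ be a real separable Hilbert space, where $\mu$ is a probability measure. The set $V$ may be a continuum or a grid of $N_G$ points. For twin $j$ of pair $i$ we observe covariates $x_{ij}\in\mathbb R^p$ and

$$y_{ij}(v)=x_{ij}^T\beta(v)+a_{ij}(v)+d_{ij}(v)+c_i(v)+e_{ij}(v).\tag{1}$$

The four effects are independent centered Gaussian processes with covariance operators $A,D,C,E$. MZ twins share $a$ and $d$. For DZ twins the cross-covariances of these effects are $A/2$ and $D/4$. The $e_{ij}$ are independent, and on a grid they include measurement error. Put $\tau=\operatorname{tr}(A+C+D+E)$.

The curves $(y_{i1}\pm y_{i2})/\sqrt2$ are independent. The covariances of MZ sums, MZ differences, DZ sums and DZ differences are, in this order,

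$$\begin{aligned}S_1&=E+2(A+C+D),& S_2&=E,\\ S_3&=E+\tfrac32A+2C+\tfrac54D,& S_4&=E+\tfrac12A+\tfrac34D.\end{aligned}\tag{2}$$

They determine, and are determined by, $E$ and the two operators

$$\begin{aligned}F_1&=C-D/2=(S_3-S_4)-\tfrac12(S_1-S_2),\\ F_2&=C+A/3=\tfrac23(S_3-S_4)-\tfrac16(S_1-S_2).\end{aligned}\tag{3}$$

A *triple* is a triple of positive semidefinite trace-class operators. Two triples are *equivalent* if they give the same law to the data. The triples equivalent to $(A,C,D)$ are those of the form

$$(A-3X,\ C+X,\ D+2X).\tag{4}$$

A set of triples is *identifiable* if no two distinct members are equivalent.

Write $\preceq$ for the Loewner order. For $X\succeq0$, let $\mathcal R(X)$ be the range of $X^{1/2}$, which is the reproducing kernel Hilbert space of $X$. Write $X\perp Y$ if $\mathcal R(X)\cap\mathcal R(Y)=\{0\}$. This does not require orthogonal ranges, and both operators may be injective.

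**Definition.** A triple is *separated* if $C\perp A+D$ or $D\perp A+C$.

To quantify separation, let $a,c,d$ be the familial effects of one subject, and write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. For $\lambda\ge0$ define

$$\pi_c(\lambda)=\inf_B\big\{\mathbb E\|c-B(a+c+d)\|^2+\lambda\|B\|_2^2\big\},\tag{5}$$

where $B$ ranges over Hilbert–Schmidt operators. Define $\pi_d(\lambda)$ likewise with target $d$. Thus $\pi_c(\lambda)$ is the error of an oracle who knows the triple and predicts $c$ from $a+c+d$ observed in white noise of variance $\lambda$.

For self-adjoint trace-class $X=\sum_k\lambda_k\phi_k\otimes\phi_k$, put $X(v,v)=\sum_k\lambda_k\phi_k(v)^2$ and

$$\|X\|_\dagger=\|X\|_2+\int_V|X(v,v)|\,d\mu(v).$$

This norm controls the covariance kernel, the variance function and the total variance. Our loss is $\ell(A',C',D')=\|A'-A\|_\dagger+\|C'-C\|_\dagger+\|D'-D\|_\dagger$.

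### 2.2 Estimation Procedure

Suppose there are $n_1$ MZ and $n_2$ DZ pairs, and put $n=\min(n_1,n_2)-p$.

**Step (I).** In each of the four samples of sums and differences, form $n$ orthonormal contrasts orthogonal to the covariates. This gives four independent samples of $n$ independent centered Gaussian curves. Let $\widehat S_1,\dots,\widehat S_4$ be their empirical second-moment operators. Put $\widehat E=\widehat S_2$, and obtain $\widehat F_1,\widehat F_2$ from (3).

**Step (II).** Given $\delta>0$, minimize $\operatorname{tr}C'$ over triples satisfying

$$\|C'-D'/2-\widehat F_1\|_\dagger+\|C'+A'/3-\widehat F_2\|_\dagger<\delta.\tag{6}$$

Let $(\widehat A,\widehat C,\widehat D)$ be a feasible triple whose objective is within $\delta$ of the infimum, or zero if none is feasible. It can be chosen measurably from a countable dense set. On a grid this is a finite-dimensional convex program.

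**Step (II′).** When $C$ has low rank, there is a closed-form alternative. Choose a bounded linear map $\Phi:\mathcal H\to\mathbb R^q$, such as the first $q$ coefficients in a basis, and a number $t\ge1$. Put

$$\widetilde C=\tfrac12\,\widehat S_3\Phi^*\{\Phi(\widehat S_3+t\widehat S_4)\Phi^*\}^{-1}\Phi\widehat S_3,\tag{7}$$

together with $\widetilde D=2(\widetilde C-\widehat F_1)$ and $\widetilde A=3(\widehat F_2-\widetilde C)$. The shared environment cancels from DZ differences, and no other component does. Formula (7) retains the variation of the DZ sums that is large relative to the variation of the differences.

### 2.3 Inference Procedure

Given a known bound $\tau_0\ge\tau$ and a level $\alpha$, run Step (II) with $\delta=14\tau_0/\sqrt{n\alpha}$ and report

$$\operatorname{tr}C\ge\operatorname{tr}\widehat C-\delta,\qquad \operatorname{tr}D\ge\operatorname{tr}\widehat D-6\delta,\qquad \operatorname{tr}A\le\operatorname{tr}\widehat A+9\delta.\tag{8}$$

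By Theorem 3, these bounds have simultaneous coverage at least $1-\alpha$, whether or not the triple is separated. Under separation, their distance from the true values tends to zero on the same event.

## 3 Asymptotic Properties

The Gaussian model and design, Assumptions (C1) and (C2) of Appendix A, are in force throughout. The symbol $\lesssim$ denotes inequality up to an absolute constant. The set of triples carries the trace-norm topology, in which it is complete.

**Theorem 1.** *(i) The following are equivalent:*

- *(a) $(A,C,D)$ is separated;*
- *(b) $\pi_c(0)\pi_d(0)=0$;*
- *(c) every equivalent triple $(A',C',D')$ satisfies $C'\succeq C$.*

*In particular, the set of separated triples is identifiable.*

*(ii) If $\dim\mathcal H=\infty$, the separated triples form a dense $G_\delta$ set. If $1\le\dim\mathcal H<\infty$, every identifiable Borel set of triples is Lebesgue-null and meagre.*

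In dimension one, separation means $CD=0$, which is the usual choice between ACE and ADE. Theorem 1 shows that the same restriction excludes only a meagre set of functional models. It remains a restriction: when $A\ne0$, taking $X=A/3$ in (4) always gives another triple with the same law. If the truth is separated, every such competitor lies in the meagre set.

The next result gives a probabilistic form of genericity. We call $C$ a *random factor operator with kernel $K$* if

$$C=\sum_{k\ge1}w_k\,\gamma_k\otimes\gamma_k,$$

where the $w_k\ge0$ are fixed weights summing to one and the loading curves $\gamma_k$ are independent $\mathrm{GP}(0,K)$; see Assumption (C3).

**Theorem 2.** *Let $C$ be a random factor operator with kernel $K$. Let $G=A+D$ be nonrandom, or independent of the $\gamma_k$, with trace-class mean $\bar G$. For $\lambda>0$ put $N(\lambda)=\operatorname{tr}\{K(K+\bar G+\lambda I)^{-1}\}$.*

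*(i) We have*
$$\mathbb E\,\pi_c(\lambda)\le37\operatorname{tr}K\sum_k\min\{w_k,1/N(\lambda)\}.$$
*If $N(0+)=\infty$, then $C\perp A+D$ almost surely. This holds whenever $K$ has infinite rank and $K\succeq\kappa\bar G$ for some $\kappa>0$.*

*(ii) Suppose that $G$ is nonrandom, $K$ has infinite rank and infinitely many $w_k$ are positive. If $N(0+)<\infty$, then $C\perp A+D$ has probability zero.*

*(iii) If $A,C,D$ are independent random factor operators with arbitrary kernels of infinite rank, then the triple is almost surely separated.*

Part (i) places no rank condition on $A$ or $D$, and they may even be proportional. It suffices that the environmental loadings be as rough as a typical genetic curve. Part (iii) allows all three components to be generated from the same kernel, so no difference in smoothness is needed.

**Theorem 3.** *(i) For every parameter value and every $\delta>0$, with probability at least $1-175\tau^2/(n\delta^2)$, the bounds (8) hold and*
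$$\ell(\widehat A,\widehat C,\widehat D)\lesssim\delta+\sqrt{\pi_c(\delta)\,\pi_d(\delta)}.$$
*Also, $\mathbb E\|\widehat E-E\|_\dagger\lesssim\tau/\sqrt n$.*

*(ii) If the triple is separated, $\delta\to0$ and $\sqrt n\,\delta\to\infty$, then $\ell(\widehat A,\widehat C,\widehat D)\to0$ in probability. The same holds for noisy observations on refining grids, with continuous kernels as in (C4), when $n$ and $N_G$ diverge at any relative speed.*

If the ACE or ADE model is correct, one factor under the square root vanishes. Taking $\delta$ of order $n^{-1/2}$, allowing for the fourth component then costs nothing in rate.

The next theorem shows that the geometric mean in Theorem 3 is the right quantity. For $s_c,s_d\in[0,1]$, let $\Theta(s_c,s_d,L)$ consist of the parameters with a separated triple, $\tau\le1$, and

$$\pi_c(\lambda)\le L\lambda^{s_c},\qquad\pi_d(\lambda)\le L\lambda^{s_d}\qquad(0<\lambda\le1).$$

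**Theorem 4.** *There are absolute constants $L_0\ge1$ and $\epsilon_0>0$ such that the following hold for all $s_c,s_d\in[0,1]$ and $L\ge L_0$.*

*(i) If $\delta=14/\sqrt{n\alpha}\le1$, then at every point of $\Theta(s_c,s_d,L)$, with probability at least $1-\alpha$,*
$$\ell(\widehat A,\widehat C,\widehat D)\lesssim L\,(n\alpha)^{-(s_c+s_d)/4}.$$

*(ii) If $\dim\mathcal H\ge4$ and $m=n_1+n_2$, then every estimator $\widehat h$ satisfies*
$$\sup_{\Theta(s_c,s_d,L)}P\big(|\widehat h-\operatorname{tr}A|\ge\epsilon_0\,m^{-(s_c+s_d)/4}\big)\ge1/4.$$

When $m$ and $n$ are comparable, the minimax rate is therefore $n^{-(s_c+s_d)/4}$, even for the total additive variance alone. Step (II) attains it without knowing $s_c$, $s_d$ or $L$.

These classes allow an arbitrary $E$. Faster rates are possible when the shared environment can also be distinguished from the unique environment. Let $W=S_3-2C$, take independent $u\sim\mathrm{GP}(0,2C)$ and $w\sim\mathrm{GP}(0,W)$, and put

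$$\pi_\Phi=\min_{B:\,\mathbb R^q\to\mathcal H\ \text{linear}}\mathbb E\|u-B\Phi(u+w)\|^2.$$

**Theorem 5.** *Assume (C5): $\operatorname{rank}C\le r$, $q+1\le n/2$, and $\Phi S_4\Phi^*$ is invertible.*

*(i) For every $t\ge1$,*
$$\mathbb E\,\ell(\widetilde A,\widetilde C,\widetilde D)\lesssim\tau\Big(\frac1{\sqrt n}+\frac rn+\frac1t\Big)+t\,\pi_\Phi.$$

*(ii) Let $A,D,E$ be nonrandom, and let $C$ be a random factor operator with at most $r$ positive weights. Suppose that $\Phi K\Phi^*\succeq\kappa\,\Phi(A+D+E)\Phi^*$ with $\kappa>0$, and take $t=\sqrt q$. Averaging over loadings and data,*
$$\mathbb E\,\ell(\widetilde A,\widetilde C,\widetilde D)\lesssim(1+\kappa^{-1})\,r\,\mathbb E\tau/\sqrt q.$$

*(iii) Replace $a+d$ by a sum of independent Gaussian components with total covariance $G$. Suppose each has MZ correlation one and an unknown DZ correlation in $[0,k_0]$, where $k_0<1$. With $G$ in place of $A+D$, the bounds in (i) and (ii), multiplied by $(1-k_0)^{-1}$, hold for $\|\widetilde C-C\|_\dagger+\|\widetilde G-G\|_\dagger$, where $\widetilde G=(\widehat S_1-\widehat S_2)/2-\widetilde C$.*

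Suppose that $\dim\mathcal H=\infty$, $E$ is injective and $K\succeq\kappa(A+D+E)$. Then any $q=\lfloor n/4\rfloor$ linearly independent features give the rate $n^{-1/2}$ for all four components, with no smoothing parameter. This is the rate that Luo et al. (2019) obtain when dominance is assumed absent. Part (iii) covers epistatic components of every order.

## 4 Examples

**Example 1 (an exposure acting on one segment).** Let $V=[0,1]$, and let $\Gamma$ be the covariance of Brownian motion. Take any $A,D,E$ with $A+D+E\preceq\Gamma$ and $E$ injective. Let $C=\gamma\otimes\gamma$, where $\gamma=\sigma1_{[v_0,1]}$, $\sigma>0$ and $0<v_0<1$.

The eigenfunctions of $\Gamma$ are $\phi_j(v)=\sqrt2\sin(\omega_jv)$, with eigenvalues $\omega_j^{-2}$, where $\omega_j=(j-\frac12)\pi$. Let $\Phi$ record the first $q$ coefficients. Then

$$J_q:=\sum_{j\le q}\omega_j^2\langle\gamma,\phi_j\rangle^2=2\sigma^2\sum_{j\le q}\cos^2(\omega_jv_0)=\sigma^2q+O(1).$$

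The operator $Rf=J_q^{-1}\gamma\sum_{j\le q}\omega_j^2\langle\gamma,\phi_j\rangle\langle f,\phi_j\rangle$ satisfies $R\gamma=\gamma$ and $\operatorname{tr}(R\Gamma R^*)=\|\gamma\|^2/J_q$. Hence $\pi_c(0)=0$ and $\pi_\Phi=O(1/q)$. Theorem 5(i), with $q=\lfloor n/4\rfloor$ and $t=\sqrt q$, gives error $O(n^{-1/2})$.

In contrast, the ACE moment estimators converge to $A+3D/2$ and $C-D/2$. If $\operatorname{tr}C=\operatorname{tr}D/2$, they report a total shared environmental variance of zero.

**Example 2 (infinitely many factors).** In Theorem 2, let $A,D$ be nonrandom and $K\succeq\kappa(A+D)$. Suppose the $j$th eigenvalue of $K$ is of order $j^{-\nu_1}$ and $w_k$ is of order $k^{-\nu_2}$, with $\nu_1,\nu_2>1$. Then $N(\lambda)$ is of order $\lambda^{-1/\nu_1}$, so $\mathbb E\pi_c(\lambda)=O(\lambda^s)$ with $s=(\nu_2-1)/(\nu_1\nu_2)$. With $\delta$ a large multiple of $n^{-1/2}$, Step (II) has error $O(n^{-s/4})$ with probability close to one. If $K$ is injective, so is $C$ almost surely, and all four components may be injective.

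**Example 3 (a fixed grid).** On $N_G$ points, let $A,D$ be nonrandom, let $K\succeq\kappa(A+D)$ be nonsingular, and let $C$ have $r$ factors. Exact separation may fail, but $N(0+)\ge N_G\kappa/(1+\kappa)$. By Theorem 2(i), the limit as $\delta\to0$ of the bound in Theorem 3 has expectation $\lesssim\mathbb E\tau\,\{(1+\kappa^{-1})r/N_G\}^{1/2}$. The ambiguity of the scalar model thus shrinks as locations are added.

## 5 Conclusions

For an infinite-dimensional Gaussian trait, the classical twin design identifies all four components on a generic class of models. We have characterized this class and determined minimax rates on a scale of its subclasses.

Separation is a scientific assumption, and natural models can violate it. It fails when $C$ and $D$ are nonzero and both $\mathcal R(C)$ and $\mathcal R(D)$ lie in $\mathcal R(A)$, as happens when all effects pass through one common pathway. The one-sided bounds (8) remain valid in that case. We have kept the usual assumptions that the effects are independent and that MZ and DZ pairs share their environment equally. Our constants are conservative, and we have not derived limit distributions or studied numerical performance.

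## 6 Appendix A: Assumptions

**Assumption (C1).** Pairs are independent and follow (1), with the jointly Gaussian effects described in Section 2.1. The operators $A,C,D,E$ are trace class.

**Assumption (C2).** The covariates are nonrandom, $\beta\in\mathcal H^p$, and $n=\min(n_1,n_2)-p\ge1$.

**Assumption (C3).** The kernel of a random factor operator is nonzero and trace class. Its loadings are drawn once for the population, and (C1) holds conditionally on them.

**Assumption (C4).** $V$ is a compact metric space, and $A,C,D$ have continuous kernels. Each grid has one point in each cell of a measurable partition of $V$ into cells of positive measure, and the largest cell diameter tends to zero. Grid data are identified with step functions. The variances of $e_{ij}(v)$, including measurement error, are uniformly bounded.

**Assumption (C5).** For integers $r,q\ge1$, we have $\operatorname{rank}C\le r$, $q+1\le n/2$, and $\Phi S_4\Phi^*$ is invertible.

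REMARKS. Assumption (C4) is used only in the last sentence of Theorem 3, and (C5) only in Theorem 5. No smoothness of $\beta$ is needed, because Step (I) removes it exactly.

## 7 Appendix B: Proofs

### 7.1 Preliminaries

We use the following facts about bounded operators (Douglas, 1966; Fillmore and Williams, 1971).

- $\mathcal R(TT^*)=\operatorname{ran}T$, and $\mathcal R(X+Y)=\mathcal R(X)+\mathcal R(Y)$ for $X,Y\succeq0$.
- $f\in\mathcal R(X)$ if and only if $\epsilon f\otimes f\preceq X$ for some $\epsilon>0$.
- If $0\preceq X\preceq S$, then $X=S^{1/2}HS^{1/2}$ for some $0\preceq H\preceq I$ that vanishes on $\ker S$.

Since $|\operatorname{tr}X|\le\|X\|_\dagger\le2\|X\|_1$, writing $X=(X-X_0)+X_0$ shows that

$$X\succeq X_0\quad\Longrightarrow\quad\|X\|_\dagger\le2\operatorname{tr}X+3\|X_0\|_\dagger.\tag{9}$$

For centered random elements $z,\varepsilon$, the Cauchy–Schwarz inequality gives

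$$\|\operatorname{Cov}(z+\varepsilon)-\operatorname{Cov}(z)\|_1\le2(\mathbb E\|z\|^2\,\mathbb E\|\varepsilon\|^2)^{1/2}+\mathbb E\|\varepsilon\|^2.\tag{10}$$

Let $F=\sum_{k\le m}z_k\otimes z_k$, with $z_k$ independent $\mathrm{GP}(0,S)$, and let $Z\succeq0$ be bounded. The Gaussian fourth-moment formula gives

$$\mathbb E\operatorname{tr}(FZF)=m\operatorname{tr}S\operatorname{tr}(SZ)+m(m+1)\operatorname{tr}(SZS).\tag{11}$$

Take $m=n$, $Z=I$ and $\widehat S=F/n$. Then $\mathbb E\|\widehat S-S\|_2^2\le2(\operatorname{tr}S)^2/n$. Also $\widehat S(v,v)$ has variance $2S(v,v)^2/n$. By Minkowski's inequality,

$$(\mathbb E\|\widehat S-S\|_\dagger^2)^{1/2}\le2\sqrt{2/n}\,\operatorname{tr}S.\tag{12}$$

**Lemma 1.** *We have $\pi_c(2\lambda)\le2\pi_c(\lambda)$, and $\pi_c(\lambda)\downarrow\pi_c(0)$ as $\lambda\downarrow0$. Moreover, $\pi_c(0)=0$ if and only if $C\perp A+D$. The corresponding statements hold for $\pi_d$.*

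*Proof.* The first two claims follow from (5). Put $G=A+D$ and $M=C+G$. For $\lambda>0$, completing the square gives $\pi_c(\lambda)=\operatorname{tr}\{C-C(M+\lambda I)^{-1}C\}$.

Define $T:\mathcal H^2\to\mathcal H$ by $T(f,g)=C^{1/2}f+G^{1/2}g$, and let $P(f,g)=(f,0)$. Then $M=TT^*$ and $C=TPT^*$. As $\lambda\downarrow0$, the operator $I-T^*(TT^*+\lambda I)^{-1}T$ decreases strongly to the projection $P_0$ onto $\ker T$. Hence $\pi_c(0)=\|TPP_0\|_2^2$. This vanishes exactly when $C^{1/2}f+G^{1/2}g=0$ implies $C^{1/2}f=0$, that is, when $C\perp G$. ∎

The next lemma is the main step for both identification and estimation.

**Lemma 2.** *Let $(A',C',D')$ be a triple, and put $\Delta_1=C'-D'/2-F_1$ and $\Delta_2=C'+A'/3-F_2$. Suppose that $\|\Delta_1\|_\dagger+\|\Delta_2\|_\dagger\le\epsilon$. For any $p_c>\pi_c(\epsilon)$ and $p_d>\pi_d(\epsilon)$ there is a self-adjoint trace-class $X_0$ with*
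$$C'-C\succeq X_0,\qquad\|X_0\|_\dagger\le3\epsilon+16\sqrt{p_cp_d}.$$

*Proof.* Put $Y=C-C'$. Positivity of $C'$, $D'$ and $A'$ gives, respectively,

$$Y\preceq C,\qquad Y\preceq D/2-\Delta_1,\qquad-Y\preceq A/3+\Delta_2.$$

Let $0<\theta<1$ and $\bar\theta=1-\theta$. For any Hilbert–Schmidt $B$, expansion verifies the identity

$$\theta\bar\theta\,Y=\bar\theta(\theta I-B)Y(\theta I-B)^*+\theta(\bar\theta I+B)Y(\bar\theta I+B)^*-BYB^*.$$

Apply the three inequalities to the three terms. This yields $Y\preceq Z-\bar\theta\Delta_1$, where

$$Z=\frac{Z_0+B(\Delta_2-\theta\Delta_1)B^*}{\theta\bar\theta}-B\Delta_1-\Delta_1B^*,$$
$$Z_0=(\theta I-B)C(\theta I-B)^*+(\bar\theta I+B)D(\bar\theta I+B)^*+BAB^*.$$

Let $Q=\operatorname{tr}Z_0+\epsilon\|B\|_2^2$. Since $\|B\Delta_1+\Delta_1B^*\|_1\le2\epsilon\|B\|_2\le\epsilon+\epsilon\|B\|_2^2$, we have

$$\|Z\|_1\le\epsilon+2Q/(\theta\bar\theta).$$

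The operator $Z_0$ is the covariance of $\theta c-\bar\theta d-B(a+c+d)$. Choose $B_c$ and $B_d$ whose objectives in the definitions of $\pi_c(\epsilon)$ and $\pi_d(\epsilon)$ are at most $p_c$ and $p_d$. Take $B=\theta B_c-\bar\theta B_d$. The triangle inequality gives $\sqrt Q\le\theta\sqrt{p_c}+\bar\theta\sqrt{p_d}$.

Now choose $\theta$ so that these two summands are equal. Then $Q/(\theta\bar\theta)\le4\sqrt{p_cp_d}$, and $X_0=\bar\theta\Delta_1-Z$ has the stated properties. ∎

**Lemma 3.** *Let $C$ be a random factor operator with kernel $K$. Let $U,Z\succeq0$ be bounded and nonrandom, with $Z^{1/2}(K+U)Z^{1/2}\preceq I$ and $N=\operatorname{tr}(KZ)>0$. Put $J=\{k:w_k\ge1/N\}$ and $B=N^{-1}\sum_{k\in J}(\gamma_k\otimes\gamma_k)Z$. Then*
$$\mathbb E\operatorname{tr}\{(I-B)C(I-B)^*+BUB^*\}\le37\operatorname{tr}K\sum_k\min(w_k,1/N).$$

*Proof.* Let $m=|J|$, so that $m\le N$. The hypothesis gives $ZKZ\preceq Z$, $ZUZ\preceq Z$ and $K^{1/2}ZK^{1/2}\preceq I$. Let $B_l$ be $B$ with its $l$th term removed, so that $B_l=B$ for $l\notin J$. By (11), both $\mathbb E\operatorname{tr}(BUB^*)$ and $\mathbb E\|B_l\gamma_l\|^2=\mathbb E\operatorname{tr}(B_lKB_l^*)$ are at most

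$$N^{-2}\{mN+m(m+1)\}\operatorname{tr}K\le3m\operatorname{tr}K/N.$$

For $l\notin J$, this gives $\mathbb E\|(I-B)\gamma_l\|^2\le(2+6m/N)\operatorname{tr}K$.

For $l\in J$, write $(I-B)\gamma_l=(1-\chi_l/N)\gamma_l-B_l\gamma_l$, where $\chi_l=\langle\gamma_l,Z\gamma_l\rangle$. This Gaussian quadratic form has mean $N$ and variance at most $2N$. Its fourth central moment is at most $15$ times its squared variance. Also $\mathbb E\|\gamma_l\|^4\le3(\operatorname{tr}K)^2$. By Cauchy–Schwarz,

$$\mathbb E\{(1-\chi_l/N)^2\|\gamma_l\|^2\}\le14\operatorname{tr}K/N.$$

Hence $\mathbb E\|(I-B)\gamma_l\|^2\le(28+6m)\operatorname{tr}K/N$. Summing with weights $w_l$ and adding the term in $U$, the total is at most $(37m/N+2\sum_{l\notin J}w_l)\operatorname{tr}K$. ∎

### 7.2 Proof of Theorem 1

(i) Lemma 1 shows that (a) and (b) are equivalent. Under (b), apply Lemma 2 with $\epsilon=0$ and let $p_cp_d\to0$. This gives (c).

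Suppose (a) fails. Consider the vector space

$$\{(f,g)\in\mathcal R(C)\times\mathcal R(D):f+g\in\mathcal R(A)\}.$$

Since $\mathcal R(C)$ meets $\mathcal R(A)+\mathcal R(D)$ nontrivially, some element has $f\ne0$. Similarly, some element has $g\ne0$. A vector space is not the union of two proper subspaces, so some element has both nonzero. After scaling it,

$$f^{\otimes2}\preceq C,\qquad g^{\otimes2}\preceq D/2,\qquad(f+g)^{\otimes2}\preceq A/3.$$

If $f$ and $g$ are collinear, then $X=-\epsilon f^{\otimes2}$ gives a triple in (4) for small $\epsilon>0$, and (c) fails. Otherwise take $X=\frac14(f+g)^{\otimes2}-\frac18(f-g)^{\otimes2}$, which is indefinite. We have

$$f^{\otimes2}+X=\tfrac18(3f+g)^{\otimes2},\qquad g^{\otimes2}+X=\tfrac18(f+3g)^{\otimes2},\qquad X\preceq(f+g)^{\otimes2}.$$

So (4) is again a triple, and (c) fails.

Two equivalent separated triples satisfy $C'\succeq C\succeq C'$, and therefore coincide.

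(ii) Each of $\pi_c(0)$ and $\pi_d(0)$ is an infimum of nonnegative continuous functions of the triple. Their zero sets are therefore $G_\delta$, and so is the union of these two sets.

For density, first approximate by a finite-rank triple, with $C=\sum_{k\le r}f_k^{\otimes2}$. If $\dim\mathcal H=\infty$, choose orthonormal $h_1,\dots,h_r$ orthogonal to all three ranges. Then $\sum_k(f_k+\epsilon h_k)^{\otimes2}\perp A+D$ for every $\epsilon>0$.

In finite dimension, use the linear coordinates $(F_1,F_2,C)$. An identifiable set has at most one point above each $(F_1,F_2)$. If it is Borel, it is null by Fubini's theorem and meagre by the Kuratowski–Ulam theorem. It is also meagre in the cone of triples, which is the closure of its interior. ∎

### 7.3 Proof of Theorem 2

(i) Apply Lemma 3 with $U=\bar G+\lambda I$ and $Z=(K+U)^{-1}$, and insert the resulting $B$ in (5). Independence allows $G$ to be replaced by $\bar G$ in the expectation. This proves the bound.

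If $N(0+)=\infty$, dominated convergence gives $\mathbb E\pi_c(0)=0$, and Lemma 1 applies. If $K\succeq\kappa\bar G$ has eigenvalues $\sigma_j$, then

$$N(\lambda)\ge\sum_j\frac{\sigma_j}{(1+\kappa^{-1})\sigma_j+\lambda},$$

which diverges as $\lambda\downarrow0$ when $K$ has infinite rank.

(ii) Put $S=K+G$ and write $K=S^{1/2}HS^{1/2}$ as in Section 7.1. Then $N(\lambda)=\operatorname{tr}\{HS(S+\lambda I)^{-1}\}\uparrow\operatorname{tr}H$, so $H$ is trace class. We may therefore realize $\gamma_k=S^{1/2}\zeta_k$, with $\zeta_k$ independent $\mathrm{GP}(0,H)$ in $\mathcal H$.

Since $G=S^{1/2}(I-H)S^{1/2}$, we have $\mathcal R(G)=S^{1/2}\operatorname{ran}(I-H)^{1/2}$. Compactness of $H$ implies that $\operatorname{ran}(I-H)^{1/2}$ has finite codimension, say $r$. Among $r+1$ indices with positive weights, some nontrivial combination of the $\zeta_k$ lies in this range. The same combination of the $\gamma_k$ lies in $\mathcal R(C)\cap\mathcal R(G)$. It is nonzero almost surely, because $K$ has infinite rank and so the $\gamma_k$ are linearly independent.

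(iii) Let $K_a,K_c,K_d$ be the kernels, and let $S$ be their sum. The three numbers $\operatorname{tr}\{K_j(S+\lambda I)^{-1}\}$ increase as $\lambda\downarrow0$, and their sum diverges. So one of them diverges. If it is the one for $c$ or $d$, part (i), with the roles relabeled, gives separation.

Otherwise part (i) gives $A\perp C+D$ almost surely. The same argument applied to the pair $K_c,K_d$ gives $C\perp D$ almost surely. Suppose now that $f_c=f_a+f_d$, with each term in the corresponding space. The first relation forces $f_a=0$, and the second then forces $f_c=0$. Thus $C\perp A+D$. ∎

### 7.4 Proof of Theorem 3

(i) We have $\operatorname{tr}(S_1+S_2)=\operatorname{tr}(S_3+S_4)=2\tau$. By (3) and (12), the variable $\|\widehat F_1-F_1\|_\dagger+\|\widehat F_2-F_2\|_\dagger$ has second moment at most $8(14\tau/3)^2/n\le175\tau^2/n$. With the stated probability it is less than $\delta$.

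On that event the truth is feasible in (6), so $\operatorname{tr}(\widehat C-C)\le\delta$. Lemma 2 applies to the estimator with $\epsilon=2\delta$. Together with (9) and Lemma 1, it gives

$$\|\widehat C-C\|_\dagger\le20\delta+96\sqrt{\pi_c(\delta)\pi_d(\delta)}.$$

The remaining error bounds and (8) follow from

$$\widehat D-D=2(\widehat C-C)-2\Delta_1,\qquad\widehat A-A=-3(\widehat C-C)+3\Delta_2.$$

The bound for $\widehat E$ is (12).

(ii) For fully observed curves, combine (i) with Lemma 1. Under (C4), the step versions of $a,c,d$ converge to $a,c,d$ in mean square, by uniform continuity of the kernels. By (10), their covariances converge in trace norm.

For each fixed $B$, the objective in (5) for the step versions at $\lambda=\delta$ converges to the objective for $a,c,d$ at $\lambda=0$. Compressing $B$ to the step functions does not increase the former objective. Hence the grid version of $\pi_c(\delta)$ has upper limit at most $\pi_c(0)$, and likewise for $\pi_d$. The grid values of $\tau$ are bounded, so (i) applied on each grid completes the proof. ∎

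### 7.5 Proof of Theorem 4

Part (i) follows from Theorem 3. For (ii), we construct two separated models that are hard to distinguish. Put

$$\epsilon=\frac1{8\sqrt m},\qquad\eta_c=\epsilon^{s_c/2},\qquad\eta_d=\epsilon^{s_d/2},\qquad b=\frac{\eta_c\eta_d}6.$$

Choose unit vectors $f_1,\dots,f_4$ with $\langle f_1,f_2\rangle=1/2$ and all other pairs orthogonal. We use coordinates with respect to these vectors. For $\sigma=\pm1$, let $\Omega_\sigma$ be the $2\times2$ matrix with unit diagonal and off-diagonal entries $-\sigma/2$. Take independent $\xi\sim N(0,\Omega_\sigma)$ and $z_c,z_d\sim N(0,1)$. Set $\beta=0$, let $e$ have coordinates $N(0,I_4)$, and let

$$c=z_c(1,\sigma b,0,0),\qquad d=z_d(2\sigma b,1,0,0),\qquad a=(\eta_c\xi_1,\ \eta_d\xi_2,\ \sqrt\epsilon\,\Omega_\sigma^{-1}\xi).$$

*Membership in the class.* Let $x\in\mathbb R^4$ be the coordinates of $a+c+d$ plus white noise of variance $\lambda$ on the span of the $f_j$. Predict $\xi$ by $\widehat\xi=\epsilon^{-1/2}\Omega_\sigma(x_3,x_4)^T$ if $\lambda\le\epsilon$, and by zero otherwise. Then $\mathbb E\|\widehat\xi-\xi\|^2\lesssim\min(1,\lambda/\epsilon)$. Write

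$$x_1-\eta_c\widehat\xi_1=z_c+2\sigma bz_d+\varepsilon_c,\qquad x_2-\eta_d\widehat\xi_2=\sigma bz_c+z_d+\varepsilon_d,$$

where $\mathbb E\varepsilon_j^2\lesssim\lambda+\eta_j^2\min(1,\lambda/\epsilon)$ for $j=c,d$. Solving this system for $z_c$ and $z_d$ gives linear predictors with errors

$$(\varepsilon_c-2\sigma b\varepsilon_d)/(1-2b^2)\quad\text{and}\quad(\varepsilon_d-\sigma b\varepsilon_c)/(1-2b^2).$$

Since $b\le\min(\eta_c,\eta_d)/6$, we obtain $\pi_j(\lambda)\lesssim\lambda+\eta_j^2\min(1,\lambda/\epsilon)$ for all $\lambda>0$. In particular, both models are separated.

Both models have $\tau\le9$. Dividing all covariances by $9$ replaces $\pi_j(\lambda)$ by $\pi_j(9\lambda)/9$, which preserves the bound. Since $\epsilon^s\min(1,\lambda/\epsilon)\le\lambda^s$ for $s\in[0,1]$, the rescaled models lie in $\Theta(s_c,s_d,L_0)$ for an absolute $L_0$.

*Closeness of the laws.* Before rescaling, the $(1,2)$ entries of $A,C,D$ are $-3\sigma b$, $\sigma b$ and $2\sigma b$. These cancel in every operator in (2). The cross-covariance of the first two and last two coordinates of $a$ is $\sqrt\epsilon\operatorname{diag}(\eta_c,\eta_d)$, which does not depend on $\sigma$. The only remaining dependence on $\sigma$ is in the block $\epsilon\Omega_\sigma^{-1}$ of $A$.

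Thus each coordinate matrix $S_j$ is at least $I_4$, and its two versions differ by at most $4\epsilon$ in Frobenius norm. For $S,S'\succeq I$, the sum of the two Kullback–Leibler divergences between $N(0,S)$ and $N(0,S')$ is

$$\tfrac12\operatorname{tr}\{S^{-1}(S-S')S'^{-1}(S-S')\}\le\tfrac12\|S-S'\|_2^2.$$

The divergence for all $2m$ sums and differences is therefore at most $16m\epsilon^2=1/4$. By Pinsker's inequality, every test between the two models errs with probability at least $1/4$ under one of them.

*Distance between the targets.* After rescaling, the two values of $\operatorname{tr}A$ differ by

$$12b\langle f_1,f_2\rangle/9=\epsilon^{(s_c+s_d)/2}/9.$$

An estimate with error less than half this difference identifies $\sigma$. This proves (ii). ∎

### 7.6 Proof of Theorem 5

To bound the error of $\widetilde C$, we use only that $S_3=2C+W$, $\operatorname{tr}S_3\le2\tau$ and

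$$S_4\preceq W\preceq\rho S_4.\tag{13}$$

By (2), this holds with $\rho=3$. Definition (7) is equivalent to

$$\langle f,2\widetilde Cf\rangle=\max_{b\in\mathbb R^q}\big\{2\langle f,\widehat S_3\Phi^*b\rangle-\langle\Phi^*b,(\widehat S_3+t\widehat S_4)\Phi^*b\rangle\big\}.\tag{14}$$

We bound $\widetilde C$ from below, bound its trace from above, and apply (9).

*Lower bound.* Let $B$ attain $\pi_\Phi$, and put $R=B\Phi$. Taking $b=B^*f$ in (14) gives

$$2\widetilde C\succeq\Lambda:=\widehat S_3-(I-R)\widehat S_3(I-R)^*-tR\widehat S_4R^*.$$

The middle term is the empirical second moment of $n$ copies of $(I-R)(u+w)=w+\varepsilon$, where $\mathbb E\|\varepsilon\|^2=\pi_\Phi\le2\operatorname{tr}C$. By (10), the covariance of $w+\varepsilon$ is within $2(\pi_\Phi\operatorname{tr}W)^{1/2}+\pi_\Phi$ of $W$ in trace norm. Its trace is at most $4\tau$. Moreover, $\mathbb E\operatorname{tr}(R\widehat S_4R^*)\le\operatorname{tr}(RWR^*)\le\pi_\Phi$. Using (12) twice and $\sqrt{\tau\pi_\Phi}\le\tau/t+t\pi_\Phi$, we obtain

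$$\mathbb E\|\Lambda-2C\|_\dagger\lesssim\tau/\sqrt n+\tau/t+t\pi_\Phi.\tag{15}$$

*Upper bound on the trace.* Write $\widehat S_3=XX^*$, where $X=X_u+X_w:\mathbb R^n\to\mathcal H$. The columns of $\sqrt nX_u$ and $\sqrt nX_w$ are independent copies of $u$ and $w$. Let $P$ be the projection onto $\operatorname{ran}X_u^*$. It has rank at most $r$ and is independent of $X_w$. Put

$$T=X(I-P)X^*=X_w(I-P)X_w^*,\qquad U=\Phi\widehat S_4\Phi^*.$$

Substitute $\widehat S_3=XPX^*+T$ in (14) and discard the nonpositive term $-\langle\Phi^*b,T\Phi^*b\rangle$. Maximizing the terms in $XPX^*$ and the remaining terms separately gives

$$2\widetilde C\preceq XPX^*+t^{-1}T\Phi^*U^{-1}\Phi T.$$

Conditioning on $X_u$ shows that $\mathbb E\operatorname{tr}(XPX^*)\le2\operatorname{tr}C+r\operatorname{tr}W/n$.

The matrix $U$ is independent of $T$. By the inverse Wishart mean and (13),

$$\mathbb E\,\Phi^*U^{-1}\Phi=\frac n{n-q-1}\Phi^*(\Phi S_4\Phi^*)^{-1}\Phi\preceq2\rho Z,\qquad Z=\Phi^*(\Phi W\Phi^*)^{-1}\Phi.$$

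Here $\operatorname{tr}(WZ)=q$ and $WZW\preceq W$. Given $P$, the operator $nT$ is a sum of at most $n$ independent copies of $w\otimes w$. So (11) gives $\mathbb E\operatorname{tr}(TZT)\le(q+n+1)\operatorname{tr}W/n\le2\operatorname{tr}W$. Therefore

$$\mathbb E\operatorname{tr}(2\widetilde C-2C)\le(r/n+4\rho/t)\operatorname{tr}W.\tag{16}$$

*Conclusion.* Combining (9), (15) and (16),

$$\mathbb E\|\widetilde C-C\|_\dagger\lesssim\tau(n^{-1/2}+r/n+\rho/t)+t\pi_\Phi.$$

The bounds for $\widetilde A$ and $\widetilde D$ follow from their definitions and (12). This proves (i).

For (ii), we have $W\preceq2(A+D+E)$, so $2\Phi K\Phi^*\succeq\kappa\Phi W\Phi^*$. Apply Lemma 3 to $2C$, which has kernel $2K$, with $U=W$ and $Z=\Phi^*\{\Phi(2K+W)\Phi^*\}^{-1}\Phi$. Its hypothesis holds because $Z(2K+W)Z=Z$. The resulting predictor factors through $\Phi$, and $N\ge q\kappa/(1+\kappa)$. Hence

$$\mathbb E\pi_\Phi\lesssim(1+\kappa^{-1})\,r\operatorname{tr}K/q.$$

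Averaging (i) over the loadings with $t=\sqrt q$ proves (ii).

For (iii), let the genetic components have covariances $G_l$ and DZ correlations $k_l$. Then $W=E+\sum_l(1+k_l)G_l$ and $S_4=E+\sum_l(1-k_l)G_l$. So (13) holds with $\rho=2/(1-k_0)$, and $W\preceq2(G+E)$. The arguments above bound the error of $\widetilde C$. Since $(S_1-S_2)/2=G+C$, inequality (12) then bounds the error of $\widetilde G$. ∎

## References

Ando, T. (1976). Lebesgue-type decomposition of positive operators. *Acta Scientiarum Mathematicarum (Szeged) 38*, 253–260.

Chamberlain, G. and M. Rothschild (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica 51*, 1281–1304.

Delaigle, A. and P. Hall (2012). Achieving near perfect classification for functional data. *Journal of the Royal Statistical Society, Series B 74*, 267–286.

Descary, M.-H. and V. M. Panaretos (2019). Functional data analysis by matrix completion. *Annals of Statistics 47*, 1–38.

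Douglas, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. *Proceedings of the American Mathematical Society 17*, 413–415.

Driscoll, M. F. (1973). The reproducing kernel Hilbert space structure of the sample paths of a Gaussian process. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete 26*, 309–316.

Fan, Z., I. M. Johnstone, and Y. Sun (2018). Spiked covariances and principal components analysis in high-dimensional random effects models. arXiv:1806.09529.

Fillmore, P. A. and J. P. Williams (1971). On operator ranges. *Advances in Mathematics 7*, 254–281.

Keller, M. C. and W. L. Coventry (2005). Quantifying and addressing parameter indeterminacy in the classical twin design. *Twin Research and Human Genetics 8*, 201–213.

Lukić, M. N. and J. H. Beder (2001). Stochastic processes with sample paths in reproducing kernel Hilbert spaces. *Transactions of the American Mathematical Society 353*, 3945–3969.

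Luo, S., R. Song, M. Styner, J. H. Gilmore, and H. Zhu (2019). FSEM: Functional structural equation models for twin functional data. *Journal of the American Statistical Association 114*, 344–357.

Martin, N. G. and L. J. Eaves (1977). The genetical analysis of covariance structure. *Heredity 38*, 79–95.

McArdle, J. J. and H. H. Goldsmith (1990). Alternative common factor models for multivariate biometric analyses. *Behavior Genetics 20*, 569–608.

Ozaki, K., H. Toyoda, N. Iwama, S. Kubo, and J. Ando (2011). Using non-normal SEM to resolve the ACDE model in the classical twin design. *Behavior Genetics 41*, 329–339.

Raghav, T., D. Guerrero, U. Tipnis, et al. (2026). The genetic and environmental architecture of the human functional connectome. arXiv:2604.24614.

Risk, B. B. and H. Zhu (2021). ACE of space: Estimating genetic components of high-dimensional imaging data. *Biostatistics 22*, 131–147.

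Shapiro, A. (1982). Rank-reducibility of a symmetric matrix and sampling theory of minimum trace factor analysis. *Psychometrika 47*, 187–199.

Xie, R. and I. M. Johnstone (2026). Nonparametric shrinkage estimation of high-dimensional variance component matrices. arXiv:2610.33431.
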